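# Mixing of an Optimization-Based Phylogeny Sampler at the Square-Root Temperature Scale

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Misra, Blelloch, Ravi, and Schwartz introduced a Markov chain that walks on the ancestral sequences of a phylogeny and recomputes a most likely tree after each move. For $N$ taxa and $M$ characters under the Cavender-Farris-Neyman (CFN) model, they proved rapid mixing when the likelihood is raised to a power $\beta$ below about $1/(3NM\log M)$. We show that this range can be improved quadratically and that, for almost every reversible model, the new exponent of $M$ is optimal. For any fixed reversible rate matrix with positive rates, shared by all characters, the chain mixes in $O(NM\log(NM))$ steps when $\beta\le c/(\sqrt{NM}\log M)$. For the models we call unsaturated, it needs at least $(NM)^{-C}e^{c\beta^2M}$ steps on *every* input with $N\ge5$, for all $\beta$ below a positive constant. These models include almost every reversible model, every asymmetric two-state model, and CFN with any finite cap on branch lengths. For such a model, fixed $N\ge5$, and $\beta$ below a constant, the logarithm of the mixing time is $\Theta(\log M+\beta^2M)$. Mixing in this range is therefore polynomial exactly when $\beta=O(\sqrt{\log M/M})$. The lower bounds do not cover CFN with unbounded branch lengths or the unheated chain.

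**Key words:** ancestral likelihood, lower bounds, Markov chain Monte Carlo, mixing time, phylogenetic trees.

## 1. INTRODUCTION

A MARKOV CHAIN MEASURES UNCERTAINTY IN A PHYLOGENY only after it has forgotten where it started, and the time this takes is seldom known. A common remedy for slow convergence is to flatten the likelihood by raising it to a power $\beta<1$, the inverse temperature. Enough heating makes a local chain fast, but it also erases the signal in the data. It is therefore useful to know how much heating a given sampler needs.

Most rigorous results concern chains that rearrange the tree directly. Such chains mix rapidly for the uniform distribution (Diaconis and Holmes, 2002; Féray and Teyssier, 2026) and on data from trees with very short branches (Štefankovič and Vigoda, 2010). They can be exponentially slow on data from mixtures of two trees (Mossel and Vigoda, 2005; Štefankovič and Vigoda, 2007). Misra et al. (2011) proposed a different design for general reversible models. Their chain changes one ancestral letter at a time and obtains the tree from a degree-constrained spanning tree problem. Its target is based on the ancestral likelihood, whose maximizer is hard to compute (Addario-Berry et al., 2004) and statistically inconsistent (Mossel et al., 2008). For the CFN model, they used path coupling to prove rapid mixing for $\beta$ below about $1/(3NM\log M)$, and they suggested the method as a route to bounds for more general models. We know of no later published improvement of this range and no published lower bound for their chain.

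In this article, we find the limit of that program for almost every reversible model when the number of taxa is fixed. We first enlarge the range of rapid mixing to $\beta\le c/(\sqrt{NM}\log M)$, for any $N$ and any fixed reversible model with positive rates. We then consider *unsaturated* models, in which the best branch length between two uniformly random sequences stays finite as the sequences grow. For these, we prove a lower bound of $(NM)^{-C}e^{c\beta^2M}$ for $N\ge5$ and small $\beta$. For fixed $N$, we match it up to the constants in the exponent. Unlike the lower bounds for mixtures, this one holds for every data set, because the optimization step itself creates the bottleneck. Sequences joined in the current best tree become correlated, and their correlation keeps that tree the best.

We first set up the model, then prove the upper and lower bounds. We finish with two settings in which the slowdown persists after the labels of the ancestors are discarded. One of them includes data generated by the model on a single tree.

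## 2. NOTATION

Let $\Sigma$ be an alphabet of $q\ge2$ letters. The input assigns a sequence in $\Sigma^M$ to each leaf $1,\dots,N$, where $N\ge3$ and $M\ge2$. A *state* $\phi$ assigns a sequence to each internal node $N+1,\dots,2N-2$, so it consists of $n=(N-2)M$ letters. We write $\phi_v$ for the sequence at any node $v$, including a leaf, and $\phi_{v,k}$ for its letter at site $k$. Two states are *neighbors* if they differ in one letter. For sequences $x,y$, let $d_h(x,y)$ be their Hamming distance, and let $\rho_x$ and $\rho_{xy}$ be the empirical distributions of the letters $x_k$ and the pairs $(x_k,y_k)$.

A *tree* is an unrooted binary tree on these labeled nodes. Its *topology* forgets the internal labels, and its *shape* forgets all labels. Its *skeleton* is the subtree induced on the internal nodes. The skeleton determines the shape.

The optimization step ranges over a family $\mathcal T$ of trees. In the integer program of Misra et al. (2011), $\mathcal T$ consists of the trees whose labels decrease along every path away from node $2N-2$. Our results hold for this *ordered* family and also for the family of all trees. In both, membership depends only on the skeleton, and every shape occurs.

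The mixing time $t_{\rm mix}$ is the first time at which the total variation distance to stationarity is at most $1/4$ from every start. We use standard facts about spectral gaps and couplings from Levin et al. (2008). The positive constants $c,C$ may change from line to line. They depend only on the model unless stated otherwise.

## 3. LIKELIHOOD MODEL

All characters share a rate matrix $Q$ with positive off-diagonal entries, reversible with respect to $\pi$. Let $0<\lambda_1\le\dots\le\lambda_{q-1}$ be the nonzero eigenvalues of $-Q$, with eigenvectors $\xi_j$ orthonormal in $L^2(\pi)$. Put

$$K_\tau(a,b)=\frac{e^{\tau Q}(a,b)}{\pi(b)}=1+\sum_j e^{-\lambda_j\tau}\xi_j(a)\xi_j(b),\qquad \ell_\tau(a,b)=\log K_\tau(a,b).\tag{1}$$

Then $c\min(\tau,1)\le K_\tau(a,b)\le C$. For each $\tau_0>0$, the function $\tau\mapsto\ell_\tau(a,b)$ is continuous and of bounded variation on $[\tau_0,\infty]$, with $\ell_\infty=0$. The matrix $K_\tau$ is positive definite for finite $\tau$, so

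$$\ell_\tau(a,a)+\ell_\tau(b,b)-2\ell_\tau(a,b)>0\qquad(a\ne b,\ 0<\tau<\infty).\tag{2}$$

Branch lengths lie in $I=[0,\tau_{\max}]$, where $0<\tau_{\max}\le\infty$. Misra et al. (2011) take $\tau_{\max}=\infty$, and either optimize the lengths or integrate them against an exponential prior. We allow both conventions. For a closed interval $J\subseteq I$, let

$$W_J(x,y)=\max_{\tau\in J}\prod_kK_\tau(x_k,y_k)\qquad\text{or}\qquad W_J(x,y)=\int_J\prod_kK_\tau(x_k,y_k)\,\eta e^{-\eta\tau}\,d\tau,$$

and write $W=W_I$. A *model* is a choice of $Q$, $\tau_{\max}$, and one of these conventions, with $\eta>0$ fixed. By reversibility, the ancestral likelihood is

$$L(T,\phi)=\prod_v\pi(\phi_v)\prod_{uv\in T}W(\phi_u,\phi_v),\qquad L(\phi)=\max_{T\in\mathcal T}L(T,\phi),\tag{3}$$

where $\pi(x)=\prod_k\pi(x_k)$.

**The sampler.** Fix $0<\beta\le1$. From $\phi$, choose one of the $n$ positions uniformly and put a uniformly random letter there, obtaining $\phi'$. Move to $\phi'$ with probability $L(\phi')^\beta/(L(\phi)^\beta+L(\phi')^\beta)$. Report a tree attaining the maximum in (3), with ties broken by any fixed rule. The stationary distribution is $\mu\propto L^\beta$. For CFN with optimized, unbounded lengths, this is the lazy chain of Theorem 1 in Misra et al. (2011).

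We will twice compare the sampler with the chain for a modified likelihood. If the two log-likelihoods differ by at most $\vartheta$ at $\phi$ and its neighbors, then their acceptance probabilities at $\phi$ differ by at most $\vartheta$. One step from $\phi$ can then be coupled with failure probability at most $\vartheta$.

**Lemma 1.** *The following hold for all sequences $x,y$.*

*(a) $|\log W(x,y)|\le CM$.*

*(b) If $x'$ differs from $x$ in one letter, then $W(x',y)\ge c\,\frac{d_h(x,y)+1}{M}\,W(x,y)$.*

*(c) For each $\zeta>0$ there is $\tau_0\in(0,\tau_{\max})$, depending only on $\zeta$ and the model, such that $W(x,y)\le(1+e^{-M})W_{[\tau_0,\tau_{\max}]}(x,y)$ whenever $d_h(x,y)\ge\zeta M$.*

**Proof.** Put $t=\min(1,\tau_{\max})$. The bounds on $K_\tau$ give $e^{-CM}\le W_{[t/2,t]}\le W\le e^{CM}$, which proves (a). In (c), we have $W_{[0,\tau_0]}\le C^M\tau_0^{\zeta M}$. This is at most $e^{-M}W_{[t/2,t]}$ for a small enough $\tau_0$.

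For (b), let $D=d_h(x,y)$ and $s=s_0(D+1)/M$, where $s_0\le t/4$ is a small constant. The functions $K_\tau(a,a)$ and $K_\tau(a,b)/\tau$, for $a\ne b$, are smooth and positive on $[0,1]$. Hence $\Lambda(\tau)=\sum_k\ell_\tau(x_k,y_k)$ satisfies $\Lambda'(\tau)\ge D/\tau-CM$ there. For $0<\tau\le s$,

$$\Lambda(\tau+s)-\Lambda(\tau)\ge D\log2-Cs_0(D+1)\ge-\log2.$$

Thus $W_{[0,s]}(x,y)\le CW_{[s,2s]}(x,y)$, and so $W(x,y)\le CW_{[s,\tau_{\max}]}(x,y)$. For $\tau\ge s$, changing one letter multiplies the product by at least $cs$. ■

In particular, one move changes each $L(T,\phi)$, and hence $L(\phi)$, by a factor between $1/B$ and $B$, where

$$B=CM^3.\tag{4}$$

For a distribution $\rho$ on $\Sigma^2$, put $F_\rho(\tau)=\sum_{a,b}\rho(a,b)\ell_\tau(a,b)$. The product in the definition of $W$ equals $\exp(MF_{\rho_{xy}}(\tau))$. If $\rho$ has full support, then $F_\rho(\tau)\to-\infty$ as $\tau\to0$, so its maximizers form a compact subset of $(0,\tau_{\max}]$.

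**Lemma 2.** *Let $\rho$ have full support. Let $J\subseteq(0,\tau_{\max}]$ be a closed interval whose interior relative to $I$ contains every maximizer of $F_\rho$. There are $\gamma,c,C>0$, depending also on $\rho$ and $J$, such that $W(x,y)\le(1+Ce^{-cM})W_J(x,y)$ whenever $\|\rho_{xy}-\rho\|_\infty\le\gamma$.*

**Proof.** For small $\gamma$, the sequences differ in a constant fraction of sites. By Lemma 1(c), we may discard the lengths below some $\tau_0<\min J$. By compactness, there is $c>0$ such that $F_\rho\le\max F_\rho-4c$ on $[\tau_0,\tau_{\max}]\setminus J$. Also, $F_\rho\ge\max F_\rho-c$ on a subinterval of $J$ of positive length. For small $\gamma$, we have $|F_{\rho_{xy}}-F_\rho|\le c$ on $[\tau_0,\tau_{\max}]$, and the claim follows. ■

**Unsaturated models.** Write $F$ for $F_\rho$ with $\rho$ uniform. Call the model *unsaturated* if $\infty$ is not a maximizer of $F$ on $I$. Equivalently, $\tau_{\max}<\infty$ or $F(\tau)>0$ for some $\tau$. An *equal-input* model has $Q(a,b)=\lambda\pi(b)$ for $a\ne b$. Examples are all two-state models and the model of Felsenstein (1981).

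**Lemma 3.** *Let $\pi$ be nonuniform. Every equal-input model with frequencies $\pi$ is unsaturated. So is the model with $Q(a,b)=s_{ab}\pi(b)$ for $a\neq b$, for Lebesgue-almost every choice of positive numbers $s_{ab}=s_{ba}$.*

**Proof.** We may assume $\tau_{\max}=\infty$. By (1), as $\tau\to\infty$,

$$F(\tau)=\frac{e^{-\lambda_1\tau}}{q^2}\sum_{j:\lambda_j=\lambda_1}\Big(\sum_a\xi_j(a)\Big)^2+o(e^{-\lambda_1\tau}).$$

It therefore suffices that some eigenvector for $\lambda_1$ has nonzero sum. Since $\pi$ is nonuniform, some function with $\pi$-mean zero has nonzero sum. In an equal-input model, that function is such an eigenvector.

In general, an eigenvector with zero sum lies in the kernel of the matrix with rows $\mathbf 1^{\mathsf T}Q^i$, $0\le i<q$. The determinant of this matrix is a polynomial in the $s_{ab}$, and we need only show that it is not identically zero. Choose an orthonormal basis $\xi_j$ of the functions with $\pi$-mean zero, all with nonzero sums, and choose distinct $\lambda_j$ close to $1$. Then $Q(a,b)=-\pi(b)\sum_j\lambda_j\xi_j(a)\xi_j(b)$ is close to an equal-input matrix, so it is a reversible rate matrix with positive rates. In its eigenbasis, the matrix above becomes a nonsingular Vandermonde matrix times a nonsingular diagonal matrix. ■

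Section 4 gives upper bounds for all models. Section 5 gives the lower bound for unsaturated models, and Section 6 treats topologies and shapes.

## 4. RAPID MIXING AT HIGH TEMPERATURE

The following lemma uses nothing about trees. Bounds for Lipschitz perturbations of a measure are well known in continuous settings (Aida and Shigekawa, 1994; Cattiaux and Guillin, 2021; Brigati and Pedrotti, 2024), and our first step is a discrete form of a standard argument from that literature. On the hypercube, Anari et al. (2023) prove rapid mixing when the Hessian of the log-density has small norm. A one-step bound $\varepsilon$ controls that norm only by $O(n\varepsilon)$, whereas we need a bound in terms of $n\varepsilon^2$.

**Lemma 4.** *Suppose $V:\Sigma^n\to\mathbb R$ changes by at most $\varepsilon\in(0,1/(3q)]$ when one letter changes. The sampler with $L^\beta$ replaced by $e^V$ is within $1/10$ of stationarity, from any start, after $Cn(\log n+e^{Cn\varepsilon^2})$ steps.*

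**Proof.** Let $\nu$ be uniform, $\mu\propto e^V$, $m=d\mu/d\nu$, and $\delta=q\varepsilon\le1/3$. Call a distribution *flat* if, in some order of the coordinates, every conditional probability of a letter given the earlier letters lies in $[(1-\delta)/q,(1+\delta)/q]$. This is the condition of Santha and Vazirani (1986). The measure $\mu$ is flat, and so is its conditional law on any set of coordinates given the rest.

The density $p$ of a flat law with respect to $\nu$ is a product of factors $1+z$, where $|z|\le\delta$ and $z$ averages to zero over the current letter. Summing out the coordinates in reverse order gives

$$\mathbb E_\nu p^2\le(1+\delta^2)^n,\qquad \mathbb E_\nu p^4\le e^{Cn\delta^2},\qquad \mathbb E_\nu p^{-2}\le e^{Cn\delta^2}.\tag{5}$$

Let $x^i$ be $x$ with coordinate $i$ redrawn uniformly, and put $\mathcal D_i(f)=\mathbb E_{x\sim\mu}(f(x)-f(x^i))^2$. Acceptance probabilities are at least $1/3$, so the Dirichlet form of the chain is at least $\frac1{6n}\sum_i\mathcal D_i(f)$.

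*Step 1: one block.* Suppose $n\varepsilon^2\le1/2$. Put $g=(f-a)\sqrt m$, with the constant $a$ chosen so that $\mathbb E_\nu g=0$. Then

$$g(x)-g(x^i)=(f(x)-f(x^i))\sqrt{m(x^i)}+g(x)\Big(1-\sqrt{m(x^i)/m(x)}\Big),$$

and the last factor has absolute value at most $\varepsilon$. The Efron-Stein inequality gives

$$\mathbb E_\nu g^2\le\tfrac12\sum_i\mathbb E_\nu(g(x)-g(x^i))^2\le\sum_i\mathcal D_i(f)+n\varepsilon^2\,\mathbb E_\nu g^2.$$

Hence $\operatorname{Var}_\mu f\le\mathbb E_\nu g^2\le2\sum_i\mathcal D_i(f)$.

*Step 2: many blocks.* For general $n$, split the coordinates into $k\le1+10n\delta^2$ blocks of size at most $1/(5\delta^2)$. Let $\Pi_j$ resample block $j$ from its conditional law under $\mu$. By (5), this law is always within $\frac12\sqrt{e^{1/5}-1}<\frac14$ of uniform. Updates of the same block from any two states can therefore be coupled to agree on that block with probability at least $1/2$.

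It follows that the sweep $A=\Pi_1\cdots\Pi_k$ couples any two states with probability at least $2^{-k}$. So does its adjoint $A^*$, the reverse sweep. The eigenvalues of $A^*A$ on functions of mean zero are thus at most $(1-2^{-k})^2$. For such a function, telescoping in $L^2(\mu)$ gives

$$2^{-k}\|f\|\le\|f-Af\|\le\sum_j\|f-\Pi_jf\|.$$

Step 1, applied to the conditional laws, bounds $\|f-\Pi_jf\|^2$ by twice the sum of $\mathcal D_i(f)$ over block $j$. Therefore $\operatorname{Var}_\mu f\le2k4^k\sum_i\mathcal D_i(f)$, and the spectral gap is at least $1/(12nk4^k)$.

*Step 3: a warm start.* Every acceptance probability is within $\varepsilon/4$ of $1/2$. A step can thus be simulated as follows. With probability $1/2$, do nothing. Otherwise, choose a uniform coordinate and redraw it from a state-dependent law whose probabilities lie in $[(1-\delta)/q,(1+\delta)/q]$. In particular, the chain is lazy.

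After $\lceil2n\log(20n)\rceil$ steps, every coordinate has been redrawn with probability at least $19/20$. Condition on any such schedule of redraws. The resulting law is flat, as one sees by ordering the coordinates by their last redraw. By (5) and Cauchy-Schwarz, its density satisfies $\mathbb E_\nu[p^2/m]\le e^{Cn\delta^2}$. A further $Cnk4^k(1+n\delta^2)$ steps bring it within $1/20$ of $\mu$. ■

**Theorem 1.** *For every model and every input, the following hold.*

*(a) If $\beta\le c/\log M$, then $t_{\rm mix}\le Cn(\log n+e^{Cn\beta^2\log^2M})$. In particular, $t_{\rm mix}=O(n\log n)$ for $\beta\le c/(\sqrt n\log M)$.*

*(b) For each $N$ there are $c_N,C_N>0$ such that $t_{\rm mix}\le C_NM^2e^{C_N\beta^2M}$ for all $\beta\le c_N$.*

**Proof.** Part (a) follows from (4) and Lemma 4, with $\varepsilon=C\beta\log M$.

For (b), let constants depend on $N$. We may assume that $M$ is large and $\beta\le1/6$. The factor $\log M$ comes from nearly equal sequences, so we show that the chain avoids them. Let $e$ range over the at most $2N^2$ pairs of nodes that include an internal node, and let $d_e$ be the Hamming distance within the pair. Put $\Delta=\min_ed_e$ and $\Phi=\sum_e2^{-d_e}$.

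In one step, $d_e$ falls with probability at most $2d_e/n$. If $\Delta\le M/2$, Lemma 1(b) shows that every proposal is accepted with probability at least $c\sqrt{(\Delta+1)/M}$. The distance within a closest pair then rises with probability at least $c\sqrt{M(\Delta+1)}/n$. Since $(j+1)2^{-j}$ is nonincreasing on the integers $j\ge0$, the next value $\Phi'$ satisfies

$$\mathbb E\Phi'-\Phi\le\frac{2^{-\Delta}}n\Big(4N^2(\Delta+1)-c\sqrt{M(\Delta+1)}\Big).$$

For a small constant $\zeta$ and $\Delta\le\zeta M$, the right side is at most $-2N^22^{-\Delta}/n\le-\Phi/n$. For $\Delta>\zeta M$, we have $\Phi'\le2\Phi\le4N^22^{-\zeta M}$. In either case,

$$\mathbb E\Phi'\le(1-1/n)\Phi+4N^22^{-\zeta M}.$$

Iterate this bound and apply Markov's inequality. At every time $t\ge nM$, the chain lies in $G=\{\Delta>\zeta M/2\}$ with probability at least $1-e^{-cM}$. Letting $t\to\infty$ gives $\mu(G)\ge1-e^{-cM}$.

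Take $\tau_0$ from Lemma 1(c) for $\zeta/3$. Define $\hat L$ and $\hat\mu$ by using $W_{[\tau_0,\tau_{\max}]}$ in place of $W$. Then $\hat L\le L$ everywhere, and $\log L-\log\hat L\le Ce^{-M}$ on $G$ and its neighbors. Hence $\hat\mu$ is within $o(1)$ of $\mu$ as $M\to\infty$.

One move changes $\log\hat L$ by at most $C$. By Lemma 4, its chain is within $1/10$ of $\hat\mu$ after $t_1=Cn(\log n+e^{C\beta^2M})$ steps. Start that chain from the state of the sampler at time $nM$, and couple the two. They separate within $t_1$ steps with probability at most $Ct_1e^{-cM}$, which is $o(1)$ if $c_N$ is small. Thus $t_{\rm mix}\le nM+t_1$. ■

## 5. SLOW MIXING FOR UNSATURATED MODELS

Throughout this section, the model is unsaturated. To change its skeleton, the sampler must visit a state at which two skeletons are almost equally likely. We show that such states are rare.

Choose a compact interval $J\subset(0,\infty)$ to which Lemma 2 applies with $\rho$ uniform. Fix $\gamma\le q^{-6}/4$ so that its conclusion holds within distance $2\gamma$ of uniform. Call $\phi$ *generic* if

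$$\Big|\#\{k:\phi_{v,k}=a,\ \phi_{U,k}=z\}-\tfrac1q\#\{k:\phi_{U,k}=z\}\Big|\le\gamma M\tag{6}$$

for every internal node $v$, every set $U$ of at most five other nodes, every $a\in\Sigma$, and every $z\in\Sigma^U$. At a generic state, the pair frequencies of any two internal nodes are within $2\gamma$ of uniform. Also, each internal node is at distance at least $M/4$ from every other node.

**Lemma 5.** *There is $\beta_0>0$ such that $\mu(\phi\text{ is not generic})\le CN^6e^{-\gamma^2M}$ for all $\beta\le\beta_0$ and all inputs.*

**Proof.** Fix all sequences except $\phi_v$. If $\phi_v$ were uniform, a given instance of (6) would fail with probability at most $2e^{-2\gamma^2M}$, by Hoeffding's inequality. By Lemma 1(a), the actual conditional law of $\phi_v$ has density at most $e^{C\beta M}$ with respect to uniform. Choose $C\beta_0\le\gamma^2$ and take a union bound. ■

Call $\phi$ *tied* if two trees of $\mathcal T$ with different skeletons both have likelihood at least $B^{-2}L(\phi)$ at $\phi$. If $T'$ is optimal at a neighbor $\phi'$, then (4) gives $L(T',\phi)\ge L(\phi')/B\ge L(\phi)/B^2$. A move from an untied state therefore cannot change the skeleton.

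**Lemma 6.** *For all $\beta\le\beta_0$ and all inputs, $\mu(\phi\text{ is tied})\le(NM)^Ce^{-c\beta^2M}$.*

**Proof.** As a function of one ancestral sequence, $L$ is approximately a maximum of polynomially many product functions. We bound the weight of a tie by the Hellinger affinity of two of them.

*Step 1: product functions.* Take $\tau_0<\min J$ from Lemma 1(c) for $\zeta=1/4$. Divide $[\tau_0,\tau_{\max}]$ into $O(M)$ closed intervals, called *cells*, so that $J$ is a union of cells and each $\ell_\tau(a,b)$ varies by at most $1/M$ on each cell. For a cell $R$, choose $\tau_R\in R$ and put

$$E_R(x,y)=m_R\prod_kK_{\tau_R}(x_k,y_k).$$

Here $m_R=1$ for optimized lengths, and $m_R=\int_R\eta e^{-\eta\tau}d\tau$ for integrated lengths. The function $E_R$ is within a factor $e$ of $W_R$, so $E_R\le eW$. At a generic state, every possible edge has a cell with $E_R\ge cW/M$, by Lemma 1(c). If both ends are internal, Lemma 2 lets us take this cell inside $J$.

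Fix an internal node $u$ and all sequences except $x=\phi_u$. Write $L(x)$ for the likelihood, and put $Z=\sum_xL(x)^\beta$. An *option* $o$ consists of three nodes $y_1,y_2,y_3$ that are adjacent to $u$ in some tree of $\mathcal T$, together with three cells $R_1,R_2,R_3$. There are $O(N^3M^3)$ options. Let $A_o$ be the maximum, over those trees, of the product of the factors in (3) that do not involve $u$. Then

$$G_o(x):=A_o\,\pi(x)\prod_{i=1}^3E_{R_i}(x,\phi_{y_i})\le e^3L(x)\quad\text{for all }x.\tag{7}$$

The function $G_o(x)$ is proportional to $\exp\sum_kh_{o,k}(x_k)$, where

$$h_{o,k}(a)=\log\pi(a)+\sum_{i=1}^3\ell_{\tau_{R_i}}(a,\phi_{y_i,k}).$$

These functions are bounded by a constant.

*Step 2: separated options overlap little.* Fix letters $a\ne b$. Let $\kappa>0$ be the minimum of the left side of (2) over $J$. For options $o,o'$, put

$$s_k=h_{o,k}(a)-h_{o,k}(b)-h_{o',k}(a)+h_{o',k}(b).$$

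Call the options *separated* if $|s_k|\ge\kappa/2$ for at least $q^{-6}M/2$ sites. This property does not depend on $x$.

Let $p_k\propto e^{\beta h_{o,k}}$ and $p'_k\propto e^{\beta h_{o',k}}$ be distributions on $\Sigma$. Their entries are bounded below by a constant, and their log-odds of $a$ against $b$ differ by $\beta s_k$. Hence

$$\sum_{z\in\Sigma}\sqrt{p_k(z)p'_k(z)}=1-\tfrac12\sum_{z\in\Sigma}\Big(\sqrt{p_k(z)}-\sqrt{p'_k(z)}\Big)^2\le1-c\beta^2s_k^2.$$

By (7), the sums $\sum_xG_o(x)^\beta$ and $\sum_xG_{o'}(x)^\beta$ are at most $e^3Z$. Multiplying over sites shows that separated options satisfy

$$\sum_x\big(G_o(x)G_{o'}(x)\big)^{\beta/2}\le e^3Ze^{-c\beta^2M}.\tag{8}$$

*Step 3: a tie gives separated options.* Let $\phi$ be generic and tied between $T$ and $T'$. Some internal nodes $u,v$ are adjacent in $T$ but not in $T'$. Form options $o,o'$ at $u$ from these two trees, using the cells found in Step 1. The cell $R$ for $uv$ lies in $J$, and

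$$\min\big(G_o(\phi_u),G_{o'}(\phi_u)\big)\ge cM^{-3}B^{-2}L(\phi)\ge cM^{-9}L(\phi).\tag{9}$$

Let $U$ consist of the nodes other than $v$ that occur in the two options. Since $|U|\le5$, some pattern $z\in\Sigma^U$ occupies at least $q^{-5}M$ sites. By (6), at least $q^{-6}M/2$ of these sites have $\phi_{v,k}=a$, and at least $q^{-6}M/2$ have $\phi_{v,k}=b$. The number $s_k$ is constant on each of these two classes. Since $v$ occurs in $o$ but not in $o'$, the two values differ by

$$\ell_{\tau_R}(a,a)+\ell_{\tau_R}(b,b)-2\ell_{\tau_R}(a,b)\ge\kappa.$$

One of them has absolute value at least $\kappa/2$, so $o$ and $o'$ are separated.

Now fix $u$ and the other sequences. By (9), each generic tie of this kind at $u$ has weight at most $CM^9(G_oG_{o'})^{\beta/2}$ for some separated pair. Summing (8) over pairs bounds the conditional probability of such a tie by $CM^9(NM)^6e^{-c\beta^2M}$. Sum over $u$ and add the bound of Lemma 5. ■

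**Theorem 2.** *For every unsaturated model there are $\beta_0,c,C>0$ such that, for every $N\ge5$, every input, and every $\beta\le\beta_0$,*

$$t_{\rm mix}\ge(NM)^{-C}e^{c\beta^2M}.$$

**Proof.** Let $\theta$ be the bound in Lemma 6, and let $\Omega_S$ be the set of untied states whose optimal skeleton is $S$. We claim that $\mu(\Omega_S)\le1/2$. It suffices to find a permutation of the internal labels that preserves $\mathcal T$, and hence $\mu$, but changes $S$.

For the family of all trees, one exists because no tree on three or more vertices is invariant under all permutations. For the ordered family, let $r=2N-2$. Node $r-1$ is always adjacent to $r$, so exchanging these two labels preserves $\mathcal T$. The internal node $r-2$ is adjacent to exactly one of them, so the exchange changes $S$.

Run the chain from $\mu$ for $t=t_{\rm mix}$ steps. With probability at least $1-(t+1)\theta$, it visits no tied state and so stays in one set $\Omega_S$. From any state of $\Omega_S$, however, the probability of being in $\Omega_S$ at time $t$ is at most $3/4$. Thus $2t\ge t+1\ge1/(4\theta)$. ■

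**Corollary 1.** *Fix an unsaturated model and $N\ge5$. There is $\beta_1>0$ such that, uniformly over all inputs and all $\beta\le\beta_1$,*

$$\log t_{\rm mix}=\Theta(\log M+\beta^2M).$$

*In this range, the mixing time is polynomial in $M$ if and only if $\beta=O(\sqrt{\log M/M})$.*

**Proof.** The state space has diameter $n$, so $t_{\rm mix}\ge n/2\ge M$. Combine this with Theorems 1(b) and 2. ■

## 6. SLOW CONVERGENCE OF TOPOLOGIES

The proof of Theorem 2 ends with a symmetry of the internal labels, which a user of the sampler would discard. We now show that the reported topology can itself converge slowly. In this section, $\theta$ denotes a bound of the form $(NM)^Ce^{-c\beta^2M}$.

### 6.1. Balanced inputs

Call an input *balanced* if every column in $\Sigma^N$ occurs equally often.

**Theorem 3.** *Consider an unsaturated model, a balanced input with $N\ge4$, and $\beta\le\beta_0$. No topology has stationary probability above $1/2+\theta$. Yet the chain started from $\mu$ reports a single topology for $t$ steps with probability at least $1-(t+1)\theta$.*

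**Proof.** At a generic state, the joint frequencies of any set of at most six nodes are within $2\gamma$ of uniform. To see this, remove the internal nodes from the set one at a time using (6). The errors total at most $\gamma(1+1/q+\cdots)\le2\gamma$, and the remaining leaves are exactly uniform.

Redefine a tie to involve any two distinct trees. Such trees differ in an edge $uv$ with $u$ internal. The proof of Lemma 6 used that $v$ is internal only to place its cell inside $J$ and to find two large classes of sites. Both facts now hold when $v$ is a leaf. Ties therefore have probability at most $\theta$, and a move from an untied state preserves the whole tree.

Every permutation of the leaves, combined with a suitable permutation of the sites, preserves the input and $\mathcal T$. No binary topology on four or more leaves is invariant under all permutations. The untied states with a given topology thus have mass at most $1/2$. ■

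### 6.2. Data generated on a single tree

Here we take $\tau_{\max}=\infty$ and assume that $F$ has a unique maximizer $\tau_*$, which is finite. Every equal-input model with nonuniform $\pi$ qualifies. Indeed, its $F$ is strictly concave in $e^{-\lambda\tau}$, and Lemma 3 excludes $\tau_*=\infty$.

**Theorem 4.** *Under these assumptions there are $\beta_2,\gamma_2>0$, depending only on the model, with the following property. Let $N\ge5$ and $\beta\le\beta_2$, and suppose the letter frequencies of every leaf are within $\gamma_2$ of $\pi$. For every skeleton $S$ occurring in $\mathcal T$, there is an initial distribution from which the sampler reports skeleton $S$ throughout the first $t$ steps with probability at least $1-(t+1)\theta$.*

**Proof.** We may assume that $\beta^2M$ exceeds a large multiple of $\log(NM)$, since the bound is otherwise vacuous. Decompose

$$\ell_{\tau_*}(a,b)=F(\tau_*)+g(a)+g(b)+\psi(a,b),$$

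where $g$ sums to zero and $\psi$ is symmetric with zero row sums. Put $\|g\|^2=q^{-1}\sum_ag(a)^2$ and $\sigma^2=q^{-2}\sum_{a,b}\psi(a,b)^2$. By (2), $\sigma^2>0$. Let $\omega$ be $\log\pi$ minus its average over $\Sigma$, and let $d_v\in\{1,2,3\}$ be the degree of $v$ in $S$.

*Step 1: the initial distribution.* Let $\alpha>0$ be a small constant, to be fixed in Step 3. The constants in $O(\cdot)$ below do not depend on $\alpha$. Choose closed intervals $J_1$ and $J_2$ that are neighborhoods of $\tau_*$ and $\infty$, with $\|\ell_\tau-\ell_{\tau_*}\|_\infty\le\alpha$ on $J_1$ and $\|\ell_\tau\|_\infty\le\alpha$ on $J_2$.

Lemma 2 applies to $J_1$ and the uniform distribution. It also applies to $J_2$ and $\rho(a,b)=\pi(a)/q$. This is because $\sum_a\pi(a)K_\tau(a,b)=1$, so Jensen's inequality gives $F_\rho(\tau)<0$ for finite $\tau$. Let $2\gamma_2$ be a radius that works in both cases, and take $\beta_2\le\alpha$ much smaller than $\gamma_2$.

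Define $\tilde L(T,\phi)$ by using $W_{J_1}$ on skeleton edges and $W_{J_2}$ on pendant edges. Let $\tilde L(\phi)$ be its maximum over the trees with skeleton $S$. The initial distribution is $\tilde\mu\propto\tilde L^\beta$.

*Step 2: pair frequencies.* For an internal node $v$, put

$$h_{v,k}(a)=\omega(a)+d_vg(a)+\sum_{w:\,vw\in S}\psi(a,\phi_{w,k}).$$

This function sums to zero and does not depend on $\phi_v$. Changing $\phi_{v,k}$ from $a$ to $a'$ changes $\log\tilde L$ by $h_{v,k}(a')-h_{v,k}(a)+O(\alpha)$, since this is true for each tree with skeleton $S$. As $\beta\le\alpha$, the conditional probability that $\phi_{v,k}=a$, given all other letters, is $q^{-1}(1+\beta h_{v,k}(a))+O(\alpha\beta)$.

Fix the other sequences and reveal $\phi_v$ one letter at a time. By averaging, the same estimate holds given only the letters revealed so far. Abbreviate $\rho_{\phi_v\phi_y}$ to $\rho_{vy}$ and $\rho_{\phi_y}$ to $\rho_y$. Azuma's inequality and a union bound give an event $\mathcal G$, with $\tilde\mu(\mathcal G)\ge1-CN^2e^{-\alpha^2\beta^2M/2}$, on which

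$$\rho_{vy}(a,b)=\frac{\rho_y(b)}q+\frac\beta{qM}\sum_{k:\,\phi_{y,k}=b}h_{v,k}(a)+O(\alpha\beta)\tag{10}$$

for all internal $v$, all $y\ne v$, and all $a,b$.

Work on $\mathcal G$. Equation (10) first gives $\rho_{vy}(a,b)=\rho_y(b)/q+O(\beta)$. Summing over $b$ gives $\rho_v(a)=1/q+O(\beta)$, so any two internal nodes have pair frequencies $q^{-2}+O(\beta)$. Insert these estimates into (10) with $y=u$ internal. Since $\psi$ has zero row sums, the terms with $w\ne u$ contribute $O(\beta^2)$, and

$$\rho_{vu}(a,b)=\frac{\rho_u(b)}q+\frac\beta{q^2}\big[\omega(a)+d_vg(a)+\mathbf 1_{uv\in S}\,\psi(a,b)\big]+O(\alpha\beta).$$

Summing over $b$ determines $\rho_v$ up to $O(\alpha\beta)$, and likewise $\rho_u$. Therefore

$$q^2\rho_{vu}(a,b)=1+\beta\big[\omega(a)+\omega(b)+d_vg(a)+d_ug(b)+\mathbf 1_{uv\in S}\,\psi(a,b)\big]+O(\alpha\beta).$$

In evaluating $F_{\rho_{vu}}(\tau)-F(\tau)$ for $\tau\in J_1$, we may replace $\ell_\tau$ by $\ell_{\tau_*}$ at a cost of $O(\alpha\beta)$. This yields

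$$\log W_{J_1}(\phi_u,\phi_v)=A+\beta M\big[(d_u+d_v)\|g\|^2+\sigma^2\mathbf 1_{uv\in S}+O(\alpha)\big],\tag{11}$$

where $A$ does not depend on $u,v$. For a leaf $y$, we have $\rho_{vy}(a,b)=\rho_y(b)/q+O(\beta)$, and $|\ell_\tau|\le\alpha$ on $J_2$. Hence

$$\log W_{J_2}(\phi_y,\phi_v)=A_y+O(\alpha\beta M),\tag{12}$$

where $A_y$ does not depend on $v$.

*Step 3: $S$ beats every other skeleton.* Let $T'$ have skeleton $S'\ne S$ with degrees $d'_v$, and let $m\ge1$ be the number of edges in $S\setminus S'$. Then $\sum_v|d'_v-d_v|\le4m$. Replacing $S'$ by $S$ and reattaching at most $2m$ leaves turns $T'$ into a tree $T\in\mathcal T$. Only $O(m)$ edges change, so (11) and (12) give

$$\log\frac{\tilde L(T',\phi)}{\tilde L(T,\phi)}=\beta M\Big[\|g\|^2\sum_v(d'_v-d_v)d_v-m\sigma^2+O(m\alpha)\Big].$$

The two degree sequences have the same total, so the sum equals $\sum_v(d'_v-d_v)(d_v-2)$. Each term of this is nonpositive, because all degrees lie in $\{1,2,3\}$. Fix $\alpha$ so that the error term is at most $m\sigma^2/2$. Then

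$$\log\tilde L(T',\phi)\le\log\tilde L(\phi)-\beta M\sigma^2/2.$$

One move changes each $\log\tilde L(T,\cdot)$ by at most $C$, so half of this margin remains at the neighbors of $\mathcal G$. On $\mathcal G$ and its neighbors, Lemma 2 gives $|\log L(T,\cdot)-\log\tilde L(T,\cdot)|\le CNe^{-cM}$ for every $T$. At these states, all optimal trees therefore have skeleton $S$, and $|\log L-\log\tilde L|\le CNe^{-cM}$.

Start the sampler and the chain for $\tilde L$ at the same sample from $\tilde\mu$, and couple them. The second chain is stationary. The probability that it leaves $\mathcal G$, or that the coupling fails, within $t$ steps is at most $(t+1)\theta$. ■

### 6.3. Discussion

If the data are generated by the model at equilibrium on any tree, each leaf sequence consists of independent draws from $\pi$. The frequency condition of Theorem 4 then holds with probability at least $1-2qNe^{-2\gamma_2^2M}$. For $N\ge6$ there are at least two shapes. When $\beta\le\beta_2$ and $\beta^2M/\log(NM)\to\infty$, two runs on the same correctly specified data can therefore report disjoint sets of topologies for $e^{\Omega(\beta^2M)}$ steps.

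The role of nonuniform frequencies has a simple explanation. Heating pushes the ancestral sequences toward uniform letter frequencies. A model with a different equilibrium typically reads this shared departure from $\pi$ as evidence of kinship, and joins such sequences by branches of finite length. Competing skeletons then differ in log-likelihood by fluctuations of order $\sqrt M$, which begin to hold the chain once $\beta$ exceeds $1/\sqrt M$.

## 7. CONCLUSION

The proved range of rapid mixing for the optimization-based sampler extends from $\beta$ of order $1/(NM\log M)$ to $\beta$ of order $1/(\sqrt{NM}\log M)$, for every fixed reversible model with positive rates. For unsaturated models, fixed $N\ge5$, and small $\beta$, polynomial mixing ends at order $\sqrt{\log M/M}$ on every input. All of these models satisfy the one-step bound (4). An argument that uses only such a bound, as the original path coupling does, therefore cannot improve the exponent $1/2$.

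Three cases lie outside our matching bounds. When $N$ grows, the upper and lower limits on $\beta$ differ by a factor of $\sqrt N$, up to logarithms. The lower bounds require $\beta$ below a constant and do not address $\beta=1$. Finally, models with uniform frequencies and unbounded branch lengths, including the exact CFN setting of Misra et al. (2011), are covered by Theorem 1 alone. The lower bound applies to CFN as soon as its branch lengths are capped or its two rates are made unequal, however slightly.

## REFERENCES

Addario-Berry, L., Chor, B., Hallett, M., et al. 2004. Ancestral maximum likelihood of evolutionary trees is hard. *J. Bioinform. Comput. Biol.* 2, 257–271.

Aida, S., and Shigekawa, I. 1994. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126, 448–475.

Anari, N., Jain, V., Koehler, F., et al. 2023. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466.

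Brigati, G., and Pedrotti, F. 2024. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

Cattiaux, P., and Guillin, A. 2021. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. arXiv:2101.11257.

Diaconis, P., and Holmes, S.P. 2002. Random walks on trees and matchings. *Electron. J. Probab.* 7, 6.

Felsenstein, J. 1981. Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.* 17, 368–376.

Féray, V., and Teyssier, L. 2026. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955.

Levin, D.A., Peres, Y., and Wilmer, E.L. 2008. *Markov Chains and Mixing Times.* American Mathematical Society, Providence, RI.

Misra, N., Blelloch, G., Ravi, R., and Schwartz, R. 2011. An optimization-based sampling scheme for phylogenetic trees. *J. Comput. Biol.* 18, 1599–1609.

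Mossel, E., Roch, S., and Steel, M. 2008. Shrinkage effect in ancestral maximum likelihood. arXiv:0802.0914.

Mossel, E., and Vigoda, E. 2005. Phylogenetic MCMC algorithms are misleading on mixtures of trees. *Science* 309, 2207–2209.

Santha, M., and Vazirani, U.V. 1986. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.* 33, 75–87.

Štefankovič, D., and Vigoda, E. 2007. Pitfalls of heterogeneous processes for phylogenetic reconstruction. *Syst. Biol.* 56, 113–124.

Štefankovič, D., and Vigoda, E. 2010. Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. arXiv:1003.5964.
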